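# Trading Trajectories for Precision in Linear Quadratic Policy Evaluation: An $r$-th Root Law for Nonresonant Closed Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many state-space trajectories are needed to evaluate a linear policy by integral reinforcement learning without probing noise. For shared linear quadratic regulation in dimension $n$, Abu-Khalaf, Karaman and Rus ask for $N=n(n+1)/2$ trajectories. In exact arithmetic this is only a worst case, and one trajectory generically suffices. We show what such savings cost in precision. First, for every Hurwitz closed-loop matrix $A$, any $r$ trajectories leave a direction of the cost matrix whose effect on the rewards, relative to the size of the trajectories, is exponentially small in $\zeta N/r$, where $\zeta=|\operatorname{tr}A|/(n\|A\|)$. Second, we find the exact exponent for diagonalizable closed loops with polynomially conditioned eigenvectors, whose sampled quadratic modes are polynomially separated and stay a fixed distance inside the unit circle. For $r=o(n^2/\log^{80}n)$, the least condition number of the unweighted regression on consecutive windows is $\exp((1+o(1))\Gamma/r)$, where $\Gamma$ is an explicit function of the sampled poles. Thus $r$ trajectories take the $r$-th root of the best single-trajectory condition number. Independent Gaussian initial states attain this exponent without knowledge of the plant.

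## I. Introduction

We address the cost of exploration when an autonomy system learns alongside a human operator. The shared linear quadratic regulator (sLQR) of [1] records data while the closed loop runs undisturbed, and applies a brief nudge to move to a new trajectory. The operator feels each nudge, so one would like to use few of them. Theorem 2 of [1] asks for $N=n(n+1)/2$ distinct trajectories. We investigate how far this number can be lowered.

The underlying regression comes from [2], where data are gathered along one trajectory, and an off-policy form appears in [3]. The authors of [4] report that the conditioning of such regressions deteriorates by orders of magnitude as the dimension grows. Recent work compares the rank conditions of different parameterizations [5], or weakens them by eliminating the critic [6]. Rank conditions do not determine how much precision is lost when trajectories are few.

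Eigenvalue decay for Lyapunov equations with low-rank data is studied in [7]–[9], and its consequences for control energy in [10], [11]. These works bound small eigenvalues from above. In the other direction, [12], [13] bound from below the least singular value of a block Krylov matrix whose starting block has independent Gaussian entries. In our regression each starting vector is a matrix $xx^\top$, with $N$ entries but only $n$ degrees of freedom.

In this paper, we first prove an obstruction that involves only the trace and the norm of the closed-loop matrix. When $\zeta$ is bounded below, and precision and signal sizes are polynomial in $n$, learning from rewards requires $\Omega(N/\log n)$ trajectories. The count of [1] is then correct up to a logarithm for each individual plant.

We then consider closed loops that are $L$-nonresonant in the sense of Definition 1. For them, the least condition number $\kappa_r$ obtainable from consecutive windows on $r$ trajectories satisfies

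$$
\frac{\Gamma}{r}-CL\;\le\;\log\kappa_r\;\le\;\frac{\Gamma}{r}+CL^4\Big(\frac Nr\Big)^{19/20},\qquad 1\le r\le N .
$$

Gaussian initial states achieve the upper bound. For $r=1$, the exponent $\Gamma$ follows from the classical formula for the inverse of a Cauchy matrix. The main work is to attain $\Gamma/r$, with leading constant one, under the rank-one constraint.

Section II formulates the problem, and Section III describes the gaps in existing results. Section IV contains the new analysis. Section V applies it to sLQR, Section VI gives an example, and Section VII concludes.

### A. Notation

Throughout, $n\ge2$, $N=n(n+1)/2$ and $[n]=\{1,\dots,n\}$. The set $E$ consists of the $N$ unordered pairs $\alpha=\{i,j\}$ from $[n]$, with $i=j$ allowed. For $\xi\in\mathbb C^n$ we write $\xi^\alpha=\xi_i\xi_j$, and we put $\phi(x)=(x^\alpha)_{\alpha\in E}$. The indicator vector of $I\subseteq[n]$ is $\mathbf 1_I$.

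Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The singular values of $T$ are the square roots of the eigenvalues of $T^*T$. We set $\operatorname{cond}T=\sigma_{\max}/\sigma_{\min}$, which is infinite when $T$ is not injective. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

Fix the policies of the human and of the autonomy system. Let the resulting closed loop be

$$
\dot x=Ax,\qquad A\in\mathbb R^{n\times n}\ \text{Hurwitz},
$$

with total running cost $x^\top Qx$, where $Q\succ0$. The cost-to-go is $x^\top Px$, where $A^\top P+PA+Q=0$. Each window $[t,t+\tau]$ of a trajectory gives the Bellman equation

$$
x(t+\tau)^\top Px(t+\tau)-x(t)^\top Px(t)=-\int_t^{t+\tau}x^\top Qx\,dt'. \tag{1}
$$

The integral is the *reward* of the window. Writing $x^\top Px=\mathbf w^\top\phi(x)$ turns a collection of windows into a regression $\mathbf A\mathbf w=\mathbf b$, whose rows are $\phi(x(t+\tau))^\top-\phi(x(t))^\top$. The data come from $r$ trajectories $x_p(t)=e^{At}x_p(0)$, $t\ge0$, $p\in[r]$.

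**Problem 1** (*Accuracy*). Suppose that rewards are known to within $\varepsilon$ on any number of windows, of any lengths and positions. How large must $r$ be to determine $P$ to within $\delta$?

**Problem 2** (*Conditioning*). Fix $\tau>0$. On trajectory $p$ use the consecutive windows $[k\tau,(k+1)\tau]$, $0\le k<K_p$. Determine $\kappa_r$, the infimum of $\operatorname{cond}\mathbf A$ over all initial states and all $K_p\ge1$, and approach it without knowing $A$.

## III. Counting Trajectories: Gaps in Previous Results

Suppose $A=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1}$, with $\|V\|=1$. For $\alpha=\{i,j\}$ define

$$
z_\alpha=e^{\tau(\lambda_i+\lambda_j)},\qquad \xi_p=V^{-1}x_p(0),\qquad v_\alpha=(\xi_p^\alpha)_{p\in[r]}\in\mathbb C^r .
$$

The $z_\alpha$ are the *sampled quadratic modes*. Let $T$ be the matrix with $N$ columns and infinitely many rows given by

$$
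T_{(p,k),\alpha}=\xi_p^\alpha z_\alpha^k,\qquad p\in[r],\quad k\ge0,
$$

and let $T_K$ keep the rows with $k<K_p$. Then

$$
\mathbf A=T_KS. \tag{2}
$$

Here the invertible map $S$ rewrites the form $\mathbf w^\top\phi(x)$ in the coordinates $\xi=V^{-1}x$, and multiplies the coefficient of $\xi^\alpha$ by $z_\alpha-1$.

**Remark 1.** For $A=-I$ each trajectory contributes rank at most one, so $N$ trajectories are necessary. As a worst-case statement, [1, Theorem 2] is therefore exact. It does not hold plant by plant. If the $z_\alpha$ are distinct and $\xi_1$ has no zero entry, then $N$ windows of one trajectory make $T_K$ an invertible, column-scaled Vandermonde matrix. Rank cannot tell us whether $1$ or $N$ is the relevant count in finite precision.

**Remark 2.** The matrix $T_K$ is a transposed block Krylov matrix. For nonnegative real nodes and independent Gaussian entries, [13, Theorem 4.1] bounds $\log(1/\sigma_{\min})$ of a square matrix of this kind by $N/r$ times logarithmic factors. That bound does not identify the leading constant. It also does not apply here, because the vectors $v_{\{i,j\}}$ are algebraically dependent.

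## IV. Counting Trajectories: New Conditioning Analysis

Theorem 1 addresses Remark 1, and Theorem 2 addresses Remark 2.

### A. Arbitrary Stable Closed Loops

Both lower bounds use the following elementary fact about contractions with low-rank defect, in the spirit of [14].

**Lemma 1.** *Let $W\succ0$ and let $M$ be invertible. If $W-M^*WM$ is positive semidefinite of rank at most $r$, then*

$$
(\operatorname{cond}W)^{1/2}\ge\sigma_{\min}(M)\,|\det M|^{-1/r}.
$$

*Proof.* Put $\tilde M=W^{1/2}MW^{-1/2}$. Its singular values are at most one, and at most $r$ of them differ from one. Hence $|\det M|=|\det\tilde M|\ge\sigma_{\min}(\tilde M)^r$. Also $\sigma_{\min}(\tilde M)\ge\sigma_{\min}(M)(\operatorname{cond}W)^{-1/2}$. ∎

**Theorem 1.** *Let $A$ be Hurwitz. For any $r$ trajectories put*

$$
\zeta=\frac{|\operatorname{tr}A|}{n\|A\|},\qquad \mathcal E=\sum_{p=1}^r\int_0^\infty\|x_p(t)\|^4\,dt .
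$$

*There is a real symmetric $\Delta$ with $\|\Delta\|_F=1$ such that, for all $p$ and all $t\ge0$,*

$$
|x_p(t)^\top\Delta x_p(t)|\le\varepsilon_*:=6\sqrt{N\|A\|\mathcal E}\;\exp\Big(-\frac{4\zeta N}{5r}\Big).
$$

*Proof.* We work on the real symmetric matrices with the Frobenius inner product. The operator $\mathcal LX=AX+XA^\top$ has norm at most $2\|A\|$, eigenvalues $\lambda_i+\lambda_j$ for $i\le j$, and trace $(n+1)\operatorname{tr}A$. With $X_p=x_px_p^\top$, define

$$
G(t)=\sum_pX_p(t)\langle X_p(t),\cdot\rangle,\qquad W=\int_0^\infty G(t)\,dt .
$$

Then $\operatorname{tr}W=\mathcal E$ and $\mathcal LW+W\mathcal L^*=-G(0)$. Let $\Delta$ be a unit eigenvector for $\lambda_{\min}(W)$. If $W$ is singular, each $x_p^\top\Delta x_p$ vanishes identically, so assume $W\succ0$.

Put $s=4\|A\|$ and $M=(s-\mathcal L)^{-1}(s+\mathcal L)$. Then $\sigma_{\min}(M)\ge1/3$, and

$$
W-MWM^*=2s\,(s-\mathcal L)^{-1}G(0)(s-\mathcal L^*)^{-1}
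$$

is positive semidefinite of rank at most $r$.

The eigenvalues of $M$ are $(1-y)/(1+y)$, where $y=-(\lambda_i+\lambda_j)/s$. These numbers satisfy $|y|\le1/2$, $\operatorname{Re}y>0$ and $\sum\operatorname{Re}y=\zeta N/2$. Moreover,

$$
\log\Big|\frac{1+y}{1-y}\Big|=\operatorname{artanh}\frac{2\operatorname{Re}y}{1+|y|^2}\ge\frac85\operatorname{Re}y .
$$

Thus $|\det M|\le e^{-4\zeta N/5}$. Lemma 1, applied to $M^*$, gives $\lambda_{\min}(W)\le9\mathcal E e^{-8\zeta N/(5r)}$.

Finally, $\operatorname{tr}(W^{-1}G(0))=-2\operatorname{tr}\mathcal L\le4N\|A\|$, so $G(0)\preceq4N\|A\|W$. Since $e^{t\mathcal L}We^{t\mathcal L^*}\preceq W$, we get $G(t)\preceq4N\|A\|W$ for all $t\ge0$. Evaluating both sides at $\Delta$ proves the claim. ∎

This bounds the answer to Problem 1 from below. The weights $Q\mp\delta(A^\top\Delta+\Delta A)$ are positive definite when $\delta<\lambda_{\min}(Q)/(2\|A\|)$, and their cost matrices are $P\pm\delta\Delta$. By (1), their rewards differ from those of $Q$ by at most $2\delta\varepsilon_*$ on every window. If $2\delta\varepsilon_*\le\varepsilon$, the same data are consistent with both weights. A method that sees the cost only through rewards can therefore guarantee Frobenius error below $\delta$ only if

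$$
r\,\log\frac{12\,\delta\sqrt{N\|A\|\mathcal E}}{\varepsilon}\;\ge\;\frac45\,\zeta N. \tag{3}
$$

Adding windows or reweighting equations does not affect (3).

### B. The Exact Exponent

**Definition 1.** Let $L\ge\log(2n)$. The pair $(A,\tau)$ is *$L$-nonresonant* if $A$ is diagonalizable with

$$
\operatorname{cond}V\le e^L,\qquad 1-|z_\alpha|\ge e^{-L},\qquad |z_\alpha-z_\beta|\ge e^{-L}\quad(\alpha\ne\beta).
$$

Every Hurwitz closed loop with distinct $z_\alpha$ satisfies this for some $L$.

**Definition 2.** Let $b_\alpha(z)=(z-z_\alpha)/(1-\bar z_\alpha z)$. Set $g(\alpha,\beta)=-\log|b_\alpha(z_\beta)|$ for $\alpha\neq\beta$, and $g(\alpha,\alpha)=0$. Define

$$
\Gamma_\alpha=\sum_{\beta\in E}g(\alpha,\beta),\qquad\Gamma=\max_\alpha\Gamma_\alpha,\qquad\rho=\max_\alpha|z_\alpha| .
$$

The kernel $g$ is symmetric. Under Definition 1 we have $0\le g\le2L$, $\Gamma\le2NL$ and $\operatorname{cond}S\le e^{O(L)}$.

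**Theorem 2.** *Let $(A,\tau)$ be $L$-nonresonant, let $1\le r\le N$, and form $\mathbf A$ as in Problem 2. There is an absolute constant $C$ for which the following hold.*

*A. For all initial states and all $K_p\ge1$,*

$$
\log\operatorname{cond}\mathbf A\ge\Gamma/r-CL .
$$

*B. Put $\Upsilon=\Gamma/r+CL^4(N/r)^{19/20}$. If the initial states are independent standard Gaussian vectors and every $K_p\ge\Upsilon/(1-\rho)$, then with probability at least $1-1/n$,*

$$
\log\operatorname{cond}\mathbf A\le\Upsilon .
$$

**Corollary 1.** *Consider a sequence of $L$-nonresonant pairs with $n\to\infty$, $L=O(\log n)$ and $\rho\le\rho_0$ for a fixed $\rho_0<1$. If $r=o(n^2/\log^{80}n)$, then*

$$
\log\kappa_r=(1+o(1))\,\frac\Gamma r,\qquad\text{and hence}\qquad\kappa_r=\kappa_1^{(1+o(1))/r}.
$$

*Proof.* Since $|b_\alpha(z_\beta)|\le2\rho_0/(1+\rho_0^2)<1$, the ratio $\Gamma/N$ is bounded below. Both error terms in Theorem 2 are $o(N/r)$. ∎

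*Proof of Theorem 2A.* We may assume that $T$ is injective. Choose $\alpha$ with $\Gamma_\alpha=\Gamma$, and let $W$ be the Gram matrix of the other columns of $T$:

$$
W_{\beta\beta'}=\frac{v_\beta^*v_{\beta'}}{1-\bar z_\beta z_{\beta'}} .
$$

For $M=\operatorname{diag}(b_\alpha(z_\beta))_{\beta\ne\alpha}$, direct calculation gives

$$
(W-M^*WM)_{\beta\beta'}=\frac{(1-|z_\alpha|^2)\,v_\beta^*v_{\beta'}}{(1-z_\alpha\bar z_\beta)(1-\bar z_\alpha z_{\beta'})}.
$$

This is a Gram matrix of vectors in $\mathbb C^r$. We have $|\det M|=e^{-\Gamma}$ and $\sigma_{\min}(M)\ge e^{-2L}$, so Lemma 1 gives

$$
\operatorname{cond}T\ge(\operatorname{cond}W)^{1/2}\ge e^{\Gamma/r-2L}.
$$

Removing rows cannot increase $\sigma_{\min}$. The rows with $k=0$ remain in $T_K$, so

$$
\|T\|^2\le Ne^L\max_\beta\|v_\beta\|^2\le Ne^L\|T_K\|^2 .
$$

The claim now follows from (2). ∎

### C. Gaussian Initial States

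In this subsection the hypotheses of Theorem 2B are in force. We bound $\sigma_{\min}(T)$ from below by constructing filters. Let $F$ be analytic on the unit disc, with values in the unit ball of $\mathbb C^r$. Its Taylor coefficients have total squared norm at most one, so Cauchy–Schwarz gives

$$
\Big|\sum_{\beta\in E}c_\beta\,v_\beta^\top F(z_\beta)\Big|\le\|Tc\|\qquad(c\in\mathbb C^E). \tag{4}
$$

The same inequality holds for any subset of the trajectories.

We also use the inequality of Carbery and Wright [15, Theorem 8]: a nonzero real polynomial $h$ of degree at most $D$ in standard Gaussian variables satisfies

$$
\Pr\big(|h|\le\epsilon\|h\|_{L^2}\big)\le CD\epsilon^{1/D}.
$$

As in [12], anti-concentration lets us pass from one good choice of the variables to a random choice.

**Lemma 2.** *Let $x$ be standard Gaussian in $\mathbb R^m$, where $m\le e^{3L}$, and let $y\in\mathbb C^m$ satisfy $\|y\|_\infty\le e^L$.*

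*(i) If $h$ is a complex polynomial of degree at most $D$, with $1\le D\le e^{3L}$, then $|h(x)|\ge e^{-CLD}|h(y)|$ with probability at least $1-e^{-5L}$.*

*(ii) Let $\Psi$ be a $u\times u$ matrix of polynomials of degree at most two, with $u\le N$. Suppose $|\det\Psi(y)|\ge e^{-\eta u}$, where $\eta\ge L$. Outside an event of probability $e^{-5L}$, the bound $\|\Psi(x)\|\le e^\eta$ implies that, for each $t\ge1$, at most $u/t$ singular values of $\Psi(x)$ lie below $e^{-C\eta t}$.*

*Proof.* The orthonormal Hermite polynomials obey $\sqrt{k+1}\,H_{k+1}(z)=zH_k(z)-\sqrt k\,H_{k-1}(z)$, so $|H_k(z)|\le(1+|z|)^k$. The Hermite expansion of $h$ has at most $(m+1)^D$ terms. Therefore

$$
|h(y)|\le(m+1)^{D/2}(1+e^L)^D\|h\|_{L^2}.
$$

Apply the Carbery–Wright inequality, with $\epsilon=(e^{-5L}/CD)^D$, to whichever of $\operatorname{Re}h$ and $\operatorname{Im}h$ has the larger norm. This proves (i).

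For (ii), apply (i) to $\det\Psi$. The $u$ numbers $\eta-\log\sigma_l(\Psi(x))$ are nonnegative and sum to at most $C\eta u$. At most $u/t$ of them can exceed $C\eta t$. ∎

The next lemma settles the case of few trajectories. It uses Blaschke–Potapov products [16] to share the cost of cancelling modes among the $r$ trajectories.

**Lemma 3.** *With probability at least $1-Ne^{-5L}$, we have $\sigma_{\min}(T)\ge\exp(-\Gamma/r-CnL)$.*

*Proof.* Fix $\alpha=\{i,j\}$. Let $I$ index $\lambda_i$, $\lambda_j$ and their conjugates, and let $\mathcal S\subseteq\mathbb R^n$ be the corresponding real invariant subspace. Let $E_0$ be the set of pairs disjoint from $I$, so that $|E\setminus E_0|\le4n$.

Write $x_p(0)=x_p'+y_p$, with $x_p'\perp\mathcal S$ and $y_p\in\mathcal S$, and condition on all $x_p'$. This fixes $v_\beta$ for $\beta\in E_0$. The $y_p$ remain independent standard Gaussian vectors in $\mathcal S$.

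Start with the $r\times r$ identity matrix $\Theta$. For each $\beta\in E_0$ in turn, let $\Pi$ be the orthogonal projection onto a line containing $\Theta(z_\beta)^*\bar v_\beta$, and replace $\Theta(z)$ by

$$
\Theta(z)\big(\mathrm{Id}-\Pi+b_\beta(z)\Pi\big).
$$

This step enforces $v_\beta^\top\Theta(z_\beta)=0$ and preserves the earlier such identities. It keeps $\|\Theta\|\le1$ on the disc and multiplies $\det\Theta$ by $b_\beta$. At the end, $|\det\Theta(z_\alpha)|\ge e^{-\Gamma}$. By Hadamard's inequality, some column $f$ of $\Theta$ has $\|f(z_\alpha)\|\ge e^{-\Gamma/r}$. Choose $p$ with $|f_p(z_\alpha)|\ge e^{-\Gamma/r}/\sqrt r$.

The quantity $h=v_\alpha^\top f(z_\alpha)$ is a quadratic polynomial in $(y_1,\dots,y_r)$. Let $y^0$ be the complex point whose $p$-th block is $V\mathbf 1_{\{i,j\}}$ and whose other blocks vanish. Then

$$
h(y^0)+h(-y^0)-2h(0)=2f_p(z_\alpha).
$$

One of these three values of $h$ has modulus at least $|f_p(z_\alpha)|/2$. By Lemma 2(i), $|h|\ge e^{-\Gamma/r-O(L)}$ except with probability $e^{-5L}$.

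Now apply (4) with $F=f\prod_{\beta\notin E_0,\,\beta\ne\alpha}b_\beta$. Only the term $\beta=\alpha$ survives, and the scalar product has modulus at least $e^{-8nL}$ at $z_\alpha$. Thus $|c_\alpha|\le e^{\Gamma/r+O(nL)}\|Tc\|$ for all $c$. A union bound over $\alpha$ finishes the proof. ∎

When $r$ is of order $n$ or larger, the loss $nL$ in Lemma 3 is too large. We then divide most of the modes into classes that all have nearly the same potential.

**Lemma 4.** *Let $2\le q\le n$ and $\nu=n/q$. There is a partition $I_1,\dots,I_q$ of $[n]$, with empty parts allowed, whose classes*

$$
E_{aa'}=\{\{i,j\}:i\in I_a,\ j\in I_{a'}\},\qquad a<a',
$$

*contain all but at most $6N/q$ pairs and satisfy*

$$
\Big|\sum_{\beta\in E_{aa'}}g(\alpha,\beta)-\frac{2\Gamma_\alpha}{q^2}\Big|\le C\nu^{3/2}L^3\qquad(\alpha\in E,\ a<a'). \tag{5}
$$

*Proof.* Assign the indices to parts independently and uniformly. The expected number of omitted pairs is at most $n+N/q\le3N/q$. The first requirement therefore holds with probability at least $1/2$.

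For fixed weights $0\le w_i\le\bar w$, Bernstein's inequality gives

$$
\Big|\sum_{i\in I_a}w_i-\frac1q\sum_iw_i\Big|\le C\bar w\sqrt\nu\,L
$$

except with probability $e^{-10L}$. Apply this to every part, with three families of weights:

- the constant weight $1$;
- the weights $i\mapsto g(\alpha,\{i,j\})$, for each $\alpha$ and $j$;
- the weights $j\mapsto w_{\alpha j}:=q^{-1}\sum_ig(\alpha,\{i,j\})\le2\nu L$, for each $\alpha$.

There are at most $3n^4$ estimates, so some partition satisfies all of them together with the first requirement. For this partition, $|I_{a'}|=O(\nu L)$ and

$$
\sum_{j\in I_{a'}}\sum_{i\in I_a}g(\alpha,\{i,j\})=\sum_{j\in I_{a'}}\big(w_{\alpha j}+O(\sqrt\nu L^2)\big)=\frac1{q^2}\sum_{i,j}g(\alpha,\{i,j\})+O(\nu^{3/2}L^3).
$$

The last double sum equals $2\Gamma_\alpha+O(nL)$, and $nL/q^2\le\nu L$. ∎

**Lemma 5.** *Let $T_1,T_2$ have the same domain, with $\|T_2\|\le\mu$, and let $0<\epsilon_1,\epsilon_2\le1\le\mu$. Let $U$ be spanned by the right singular vectors of $T_1$ with singular values below $\epsilon_1$. If $T_2|_U$ has at most $u$ singular values below $\epsilon_2$, then the stacked matrix $T_{12}$ has at most $u$ singular values below $\epsilon_1\epsilon_2/(3\mu)$.*

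*Proof.* There is a subspace $U'\subseteq U$, of codimension at most $u$, on which $T_2$ is bounded below by $\epsilon_2$. For $c=c_1+c_2\in U^\perp\oplus U'$,

$$
\|c_1\|\le\frac{\|T_1c\|}{\epsilon_1},\qquad\|c_2\|\le\frac{\|T_2c\|+\mu\|c_1\|}{\epsilon_2}.
$$

Hence $\|c\|\le3\mu\|T_{12}c\|/(\epsilon_1\epsilon_2)$, and the min–max principle applies. ∎

*Proof of Theorem 2B.* Put $d=N/r$ and $\theta=d^{1/20}$. By Markov's inequality, outside an event of probability $e^{-5L}$,

$$
\|x_p(0)\|\le e^{4L}\ \text{ for all }p,\qquad\text{and hence}\qquad\|T\|\le e^{O(L)}. \tag{6}
$$

We shall prove that

$$
\sigma_{\min}(T)\ge\exp\big(-\Gamma/r-O(L^4d/\theta)\big). \tag{7}
$$

If $r\le n/\theta$, or if $n$ is below an absolute constant, then $n=O(d/\theta)$ and Lemma 3 gives (7).

Assume therefore that $r>n/\theta$ and that $n$ is large. Then $d\le n\theta$, which implies

$$
\theta^{19}\le n,\qquad r\ge\theta^{18},\qquad r/\theta\ge n^{17/19}.
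$$

Set

$$
q=\big\lfloor\sqrt{2r-r/\theta}\big\rfloor,\qquad R=\lfloor\log_2N\rfloor+1,\qquad\ell=\Big\lfloor\frac r{8\theta R}\Big\rfloor\ge1 .
$$

These choices give $\theta^9/2\le q\le n$, $n/q=O(\sqrt d)$, $2/q^2=(1+O(1/\theta))/r$ and $R=O(L)$.

We use $\binom q2$ trajectories to control most directions. We then use $R$ fresh batches of $4\ell$ trajectories to control the rest. The total is at most $r$, and any unused trajectories can only increase $\sigma_{\min}(T)$.

*a) Most directions.* Take the partition of Lemma 4 and let $E'=\bigcup_{a<a'}E_{aa'}$. Label the first $\binom q2$ trajectories by the pairs $a<a'$, and let $T_0$ be their part of $T$. For $\alpha\in E_{aa'}$ and $\beta\in E'$, define

$$
f_\alpha=\prod_{\omega\in E_{aa'}\setminus\{\alpha\}}b_\omega,\qquad\Psi_{\alpha\beta}=\xi_{aa'}^\beta\,f_\alpha(z_\beta)\,e^{2\Gamma_\beta/q^2}.
$$

Whenever $f_\alpha(z_\beta)\ne0$,

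$$
-\log|f_\alpha(z_\beta)|=\sum_{\omega\in E_{aa'}}g(\beta,\omega)-g(\beta,\alpha).
$$

By (5), the logarithm of $|f_\alpha(z_\beta)|e^{2\Gamma_\beta/q^2}$ then has absolute value $O(d^{3/4}L^3)$. In particular, $\|\Psi\|\le\exp(O(d^{3/4}L^3))$ under (6).

Evaluate $\Psi$ at the complex initial states $V\mathbf 1_{I_a\cup I_{a'}}$. For $\beta\in E'$, the factor $\xi_{aa'}^\beta$ is now the indicator of $\beta\in E_{aa'}$. Thus $\Psi$ is diagonal, with entries of modulus at least $\exp(-O(d^{3/4}L^3))$.

Apply Lemma 2(ii) with $\eta=O(d^{3/4}L^3)$ and $t=\theta^4$, noting that $d^{3/4}\theta^4=d/\theta$. At the Gaussian states, $\Psi$ has at most $N/\theta^4$ singular values below $\exp(-O(L^3d/\theta))$.

For $c$ supported on $E'$, put $\tilde c_\beta=e^{-2\Gamma_\beta/q^2}c_\beta$. Applying (4) to each row gives $\|\Psi\tilde c\|\le\sqrt N\|T_0c\|$. Also,

$$
\|\tilde c\|\ge e^{-2\Gamma/q^2}\|c\|\ge e^{-\Gamma/r-O(Ld/\theta)}\|c\| .
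$$

Consequently $T_0$ has at most $N/\theta^4+6N/q\le13N/\theta^4$ singular values below the threshold

$$
\exp\big(-\Gamma/r-O(L^3d/\theta)\big).
$$

*b) The remaining directions.* We show that each batch at least halves the number of singular values below the current threshold, if the threshold is multiplied by $\exp(-O(L^3d/\theta))$.

Condition on all earlier trajectories. Let $U$ be spanned by the right singular vectors of their stacked matrix that lie below the threshold. Suppose $1\le u=\dim U\le13N/\theta^4$; if $u=0$ there is nothing to do. Let the columns of $Z\in\mathbb C^{E\times u}$ be an orthonormal basis of $U$. By Cauchy–Binet, some set $H\subseteq E$ of $u$ rows has $|\det Z_H|\ge N^{-u/2}$.

Split $[n]$ into at most $\ell$ sets of size at most $\lceil n/\ell\rceil$. Group the pairs of $H$ according to the set $I$ that contains their smaller index. Cut each group into pieces of $\lceil u/\ell\rceil$ pairs, allowing one shorter piece per group. There are at most $2\ell$ pieces.

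For a given piece, let $J$ be the set of its larger indices. The piece lies in $E_{IJ}=\{\{i,j\}:i\in I,\ j\in J\}$, and

$$
|E_{IJ}|\le\Big(1+\frac n\ell\Big)\Big(1+\frac u\ell\Big)=O(L\theta^2)\cdot O(Ld/\theta^3)=O(L^2d/\theta).
$$

Give the piece two trajectories from the batch, with modal initial states $\xi_+$ and $\xi_-$. For $\alpha$ in the piece and $\beta\in E$, define

$$
\Phi_{\alpha\beta}=(\xi_+^\beta-\xi_-^\beta)\prod_{\omega\in E_{IJ}\setminus\{\alpha\}}b_\omega(z_\beta).
$$

At the point $\xi_\pm=\mathbf 1_I\pm\mathbf 1_J$, the first factor equals $2$ or $4$ on $E_{IJ}$ and vanishes elsewhere. This remains true when $I$ and $J$ overlap. At that point $\Phi Z$ is therefore a diagonal matrix times $Z_H$, and each diagonal entry has modulus at least $e^{-2L|E_{IJ}|}$. At the Gaussian states, $\|\Phi Z\|\le e^{O(L)}$ under (6).

Apply Lemma 2(ii) to $\Phi Z$, with $\eta=O(L^3d/\theta)$ and $t=2$. If $T'$ is the part of $T$ belonging to the batch, then (4) gives $\|\Phi c\|\le2\sqrt N\|T'c\|$. Hence $T'|_U$ has at most $u/2$ singular values below $\exp(-O(L^3d/\theta))$. Lemma 5 now proves the halving claim.

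Since $2^R>N$, no singular value remains below the threshold after $R=O(L)$ batches. This proves (7).

*c) Finitely many windows.* In either case, the total failure probability is at most $(N+2)e^{-5L}\le1/n$. By (6) and (7),

$$
\log\operatorname{cond}T\le\Gamma/r+O(L^4d^{19/20}).
$$

The rows omitted from $T_K$ have norm at most $\rho^{\min_pK_p}\|T\|$. If the constant in $\Upsilon$ is large enough, this is at most $\sigma_{\min}(T)/2$. Then $\operatorname{cond}T_K\le2\operatorname{cond}T$, and (2) completes the proof. ∎

## V. Consequences for the Shared Linear Quadratic Regulator

For on-policy learning in [1], the results apply at each iteration, with $A$ the current human-in-the-loop matrix.

For off-policy learning, including takeover, let $A$ be the behavior closed loop and let $\hat A$ be the Hurwitz closed loop of the target policy. Write $\mathcal D_AP=A^\top P+PA$. The on-policy and off-policy rows of [1] are the functionals

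$$
P\mapsto\int_t^{t+\tau}x^\top(\mathcal D_AP)x\,dt'\qquad\text{and}\qquad P\mapsto\int_t^{t+\tau}x^\top(\mathcal D_{\hat A}P)x\,dt' .
$$

Hence $\mathbf A_{\rm off}=\mathbf A\mathcal J$, where $\mathcal J$ represents $\mathcal D_A^{-1}\mathcal D_{\hat A}$ in the coordinates $\mathbf w$. Theorem 2 therefore holds for $\mathbf A_{\rm off}$, with an extra error of at most $\log\operatorname{cond}\mathcal J$ in each bound. This term does not depend on the data. When the human drives alone, $\Gamma$ is determined by the human's closed-loop poles, and one successful data set serves every iteration of experience replay.

The lower bounds hold however the nudges are generated. Theorem 2B assumes restarts at independent Gaussian states, which nudges cannot produce in an uncontrollable plant. All our bounds concern recovery of the full matrix $P$ from Bellman equations. They do not limit methods that identify the dynamics from state data, or that avoid the critic [5], [6].

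## VI. A Random-Pole Example

Let $A$ be symmetric with eigenvalues $-a_1,\dots,-a_n$, where $a_i\in[1,2]$. Then $\zeta\ge1/2$, and initial states in the unit ball give $\mathcal E\le r/4$.

For $n=40$ and $r=8$, Theorem 1 gives

$$
\varepsilon_*\le6\sqrt{3280}\,e^{-41}<5.4\times10^{-16}.
$$

However the eight trajectories are chosen, some change of $P$ with unit Frobenius norm alters every Bellman equation by less than $1.1\times10^{-15}$.

Now let the $a_i$ be independent and uniform on $[1,2]$, and fix $\tau>0$. Constants below may depend on $\tau$. Put $s_{\{i,j\}}=a_i+a_j$. Each difference $s_\alpha-s_\beta$ with $\alpha\ne\beta$ has density at most one. With probability $1-O(1/n)$, all these differences exceed $n^{-5}$ in modulus, and Definition 1 then holds with $L=O(\log n)$.

We claim that, in probability,

$$
\frac\Gamma N\to\gamma_\tau:=\max_{2\le s\le4}\mathcal U(s),\qquad\mathcal U(s)=\mathbb E\log\frac{\sinh(\tau(s+a_1+a_2)/2)}{|\sinh(\tau(s-a_1-a_2)/2)|}.
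$$

The kernel in $\mathcal U$ is $g$ written in terms of the sums $s_\alpha$. Truncate it at $C\log n$, which changes nothing on the preceding event.

Fix $\alpha$ and condition on its rates. The diagonal pairs and the pairs meeting $\alpha$ contribute $O(n\log n)$ to $\Gamma_\alpha$. The remaining sum has mean $N\mathcal U(s_\alpha)+o(N)$, uniformly in $s_\alpha$, and changes by $O(n\log n)$ when one rate changes. The bounded-differences inequality and a union bound give

$$
\max_\alpha\big|\Gamma_\alpha/N-\mathcal U(s_\alpha)\big|\to0
$$

in probability. The claim follows because $\mathcal U$ is continuous and the $s_\alpha$ become dense in $[2,4]$.

To estimate the constant, put $Y=a_1+a_2-3$. Since $\sinh(x)/x$ increases for $x>0$,

$$
\gamma_\tau\ge\mathbb E\log\frac{6+Y}{|Y|}\ge\frac12\log35+\frac32>3.27 .
$$

In the range of Corollary 1, the best choice of trajectories therefore has $\log_{10}\operatorname{cond}\mathbf A\sim\gamma_\tau N/(r\log10)$, and so do Gaussian restarts. This is more than $1.42\,N/r$ decimal digits, although one trajectory almost surely suffices in exact arithmetic.

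## VII. Conclusion

When $\zeta$ is bounded below, the count $n(n+1)/2$ of [1] can be reduced only by a factor logarithmic in the dimension and the signal-to-error ratio. For the nonresonant closed loops of Corollary 1, the trade-off is asymptotically exact: halving the number of trajectories doubles the number of digits lost. No choice of initial states improves on the exponent attained by Gaussian restarts. We have not optimized the error term in Theorem 2B, and we leave open the exact exponent for resonant closed loops.
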